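# Complex Importance Ratios and the Exact Price of Off-Policy Monte Carlo Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy algorithms that never bootstrap remain correct on non-Markov problems, but their products of importance-sampling ratios require about $e^{H\,\mathrm{KL}}$ episodes of length $H$. We show that this exponent is not optimal when actions reach the environment through noise, apart from cases that we characterize. This holds even though the noise and the state are never observed. For every constraint on how one action can influence the next hidden state, we determine the exact exponent of the minimax error and a sharp threshold below which nothing can be learned. We also obtain the exact polynomial rate for discounted problems and the exact threshold for control with arbitrary exploration. Each answer is a complex interpolation norm of a single time step. The optimal method uses *complex-valued* importance ratios, and provisional weights implement it in linear time per step. Nonnegative weights cannot in general match it. For Gaussian policies, with actuator noise $\sigma$ times the exploration noise, the threshold exponent is $\mathrm{KL}\cdot\beta/\sinh\beta$, where $\cosh\beta=1+\sigma^2$.

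## 1. Off-policy learning without bootstrapping

When an agent's observations are not Markov, bootstrapping biases its predictions and Monte Carlo learning does not. Sutton, Mahmood, Precup and van Hasselt (2014) showed that Monte Carlo learning can be done incrementally from off-policy data. Their forward view weights each error by a product of importance-sampling ratios (Precup et al. 2000). Their backward view keeps provisional weights with which earlier updates can be revised. That settled the computational cost of not bootstrapping. Here we determine its statistical cost.

Importance sampling over $H$ steps needs about $\exp(H\,\mathrm{KL}(\pi\|b))$ episodes, where $\pi$ and $b$ are the target and behavior distributions (Chatterjee & Diaconis 2018). An unrestricted environment is a bandit whose arms are trajectories, so an exponential cost is unavoidable (Li et al. 2014, Ma et al. 2021). The corresponding cost of control is $|\mathcal A|^H$ (Kearns et al. 1999, Krishnamurthy et al. 2016). Known ways around these costs use an observed state (Liu et al. 2018), a hidden state that mixes (Hu & Wager 2023), or observations that are informative about the hidden state (Zhang & Jiang 2024).

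The closest work expands the value in powers of $\pi-b$ (Tang et al. 2020, Farias et al. 2022, Johari et al. 2026). The last two of these papers exploit the fact that one action often has a limited effect on the next state. They bound the bias and variance of particular estimators, and do not identify the best possible error.

Limited influence might appear useless to an agent that cannot see the state. If the noisy consequence of each action were visible, the agent could average its ratio given that consequence (Rowland et al. 2020), but here there is nothing to condition on. There is nevertheless a way to use the noise. The forward view of Sutton et al. does not need its weights to sum to one, and its algebra does not even need them to be real. We let each ratio be an analytic function of a complex variable. Its oscillating part then cancels inside the environment, unseen.

We make three contributions. First, we give a linear-time algorithm with complex ratios and a finite-sample error bound (Sections 2–4). Second, we prove that no estimator has a better exponent, in episodic or in discounted problems, and we say exactly when importance sampling already has the best threshold (Sections 5–6). Third, we find the threshold for control when the learner may explore as it pleases (Section 7). None of these results assumes mixing, realizability, or a bound on the number of states.

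Several of our tools are borrowed. The interpolation norm and its duality are due to Calderón (1964). The duality between linear estimators and two-point lower bounds comes from Donoho and Liu (1991); see also Polyanskiy and Wu (2019). Three-lines arguments were used for population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017). Beigi (2013) treats Rényi divergences as interpolation norms.

## 2. A forward view with complex ratios

At time $t$ the environment is in a hidden Markov state $X_t$, in an arbitrary measurable space. The agent sees an observation $S_t$ and a reward $R_t$, both functions of $X_t$. It draws $A_t$ from a behavior distribution $b_t$ on a finite set $\mathcal A$, and wants to know what would happen under a target distribution $\pi_t$. The pair $(b_t,\pi_t)$ is a known function of $S_t$. It lies in a finite set $\mathcal P$, in which every $b$ has full support.

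A *channel* is a probability kernel $K$ from $\mathcal A$ to some measurable space. Fix any nonempty set $\mathcal K$ of channels. An environment is *admissible* if each state $x$ has a channel $K_x\in\mathcal K$ such that the transition first draws $B_t\sim K_x(\cdot|A_t)$ and then draws $X_{t+1}$ from a law depending only on $(x,B_t)$. The agent knows $\mathcal K$, but it does not see $X_t$, $K_x$ or $B_t$.

If $\mathcal K$ contains the noiseless channel, every environment is admissible. Other choices express actuator noise, sticky actions (Machado et al. 2018), or a bound on any divergence between the next-state laws of different actions.

Call a vector $\mu\in\mathbb C^{\mathcal A}$ a *complex policy*. For a given pair $(b,\pi)$, it has two sizes:

$$\|\mu\|_U=\sup_{K\in\mathcal K}\Big\|\sum_a\mu(a)K(\cdot|a)\Big\|_{\rm var},\qquad \|\mu\|_V=\Big(\sum_a\frac{|\mu(a)|^2}{b(a)}\Big)^{1/2}.\tag{1}$$

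Here $\|\cdot\|_{\rm var}$ is the total absolute mass of a complex measure. The first size bounds the effect of $\mu$ on the environment and will control bias. The second is the root mean square of the ratio $\mu/b$ and will control variance.

Write $\langle\mu,f\rangle=\sum_a\mu(a)f(a)$ and $(Kg)(a)=\int g\,dK(\cdot|a)$. The two sizes are the suprema of $|\langle\mu,f\rangle|$ over

$$U=\overline{\rm conv}\{Kg:\ K\in\mathcal K,\ g\text{ complex},\ |g|\le1\},\qquad V=\Big\{f:\sum_ab(a)|f(a)|^2\le1\Big\}.$$

We would like to write $\pi^{\otimes H}$ as a part of small variance plus a part of small effect. Analytic functions let us do this one step at a time. A *family* is a bounded continuous function on the strip $0\le\operatorname{Re}z\le1$ that is analytic inside it. For $0<s<1$, every family satisfies the Poisson formula $F(s)=\int F\,d\omega_s$. The measure $\omega_s$ has densities

$$\frac{\sin\pi s}{2(\cosh\pi y-\cos\pi s)}\ \text{ at }z=iy,\qquad \frac{\sin\pi s}{2(\cosh\pi y+\cos\pi s)}\ \text{ at }z=1+iy,\tag{2}$$

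with mass $1-s$ on the left edge and $s$ on the right edge. (In these kernels $\pi$ is the number.) Define

$$N_s=\inf_{\mu(\cdot):\ \mu(s)=\pi}\ \sup_y\ \max\{\|\mu(iy)\|_U,\ \|\mu(1+iy)\|_V\},\qquad D_s=\frac2s\log N_s,\tag{3}$$

where the infimum is over families of complex policies. This is a convex problem that does not involve the horizon. When $\mathcal P$ has several pairs, $N_s$ and $D_s$ denote the largest of their values.

The method is as follows. Fix $s$, a number $N>N_s$, and the number $n$ of trajectories. For each pair, choose a family for which the supremum in (3) is at most $N$. Let $\mu_t$ be the family of the pair in force at time $t$, and put

$$\rho_t(z)=\mu_t(z)(A_t)/b_t(A_t).$$

Thus $\rho_t(s)$ is the usual ratio. Before each trajectory, draw one point $Z$ from $\omega_s$ conditioned on the right edge, and set

$$\tilde\rho_t=\rho_t(Z),\qquad \kappa=s\,n^{(Z-s)/2}.$$

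Wherever a product of ratios would be used, we use the real part of $\kappa$ times the product of the $\tilde\rho_t$.

We apply this rule to the interim forward view of Sutton et al. (2014). Let the features $\boldsymbol\phi_t\in\mathbb R^d$ and the parameters $\gamma_t,\lambda_t\in[0,1]$ be functions of $S_t$, and hold the weights $\boldsymbol\theta$ fixed. Define

$$\epsilon_k^j=\sum_{i=k+1}^jR_i-\boldsymbol\theta^\top\boldsymbol\phi_k,\qquad \bar\delta_k^j=\epsilon_k^j+\boldsymbol\theta^\top\boldsymbol\phi_j,\qquad C_k^j=\tilde\rho_k\prod_{i=k+1}^{j-1}\gamma_i\lambda_i\tilde\rho_i .$$

The error for time $k$, given data up to time $t$, is

$$\delta_{k,t}=\sum_{j=k+1}^{t-1}C_k^j\big[(1-\gamma_j)\epsilon_k^j+\gamma_j(1-\lambda_j)\bar\delta_k^j\big]+C_k^t\big[(1-\gamma_t)\epsilon_k^t+\gamma_t\bar\delta_k^t\big],\tag{4}$$

and the forward-view update is $\alpha\operatorname{Re}(\kappa\delta_{k,t})\boldsymbol\phi_k$. If $\lambda\equiv1$ and the episode has ended ($\gamma_t=0$), no $\bar\delta$ term remains, so the update does not bootstrap.

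## 3. Analysis of the forward view

We first record the properties of $N_s$, in a form that will also serve for control. A *triple* $(x,U,V)$ consists of a vector $x$ in a finite-dimensional complex space and two compact, convex, balanced sets of linear functionals. We require that $V$ have nonempty interior, that $\|x\|_U\le1$, and that $\langle x,f\rangle=1$ for some $f\in U\cap V$. Each pair gives a triple $(\pi,U,V)$, with $f\equiv1$.

For any triple, define $N_s$ and $D_s$ by (3) with $x$ in place of $\pi$. A *dual family* is a family $w$ with $w(iy)\in U$ and $w(1+iy)\in V$ for all $y$.

**Lemma 1.** *For every triple:*

1. *$N_s=\sup_w|\langle x,w(s)\rangle|$, where $w$ ranges over dual families.*
2. *If $\mu$ is a family with $\mu(s)=x$, then $N_s\le\int_{\rm left}\|\mu\|_U\,d\omega_s+\int_{\rm right}\|\mu\|_V\,d\omega_s$.*
3. *With $N_0=1$, the function $\log N_s$ is convex on $[0,1)$, and $1\le N_s\le\|x\|_V^s$. Hence $D_s$ is nondecreasing and $D_0=\lim_{s\downarrow0}D_s$ exists.*

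*Proof.* The Poisson formula for $\langle\mu(z),w(z)\rangle$ shows that $|\langle x,w(s)\rangle|$ is at most the integral in part 2. This gives "$\ge$" in part 1, and shows that part 2 follows from part 1.

When $\|\cdot\|_U$ is a norm, "$\le$" is Calderón's duality theorem: for two norms on a finite-dimensional space, the dual of their complex interpolation norm is the complex interpolation norm of their duals (Bergh & Löfström 1976, Corollary 4.5.2).

If $\|\cdot\|_U$ is only a seminorm, apply that theorem to $U+\varepsilon V$, which can only increase (3). Average the resulting near-optimal dual families over vertical translations, using a smooth probability kernel of small fixed width. They remain dual families, become equicontinuous, and change arbitrarily little at $s$. A locally uniform limit as $\varepsilon\to0$ is a dual family for $U$.

For part 3, vertical translates of dual families are dual families, so $|\langle x,w(z)\rangle|\le N_{\operatorname{Re}z}$ for $\operatorname{Re}z<1$. On the right edge the bound is $\|x\|_V$. The three-lines theorem gives convexity and the upper bound. The constant family $f$ gives $N_s\ge1$. □

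The next lemma bounds the error of a single reweighted quantity.

**Lemma 2.** *Let $Y$ be a real random vector determined by $X_0,\dots,X_{k+m}$, with $\|Y\|\le1$. In every admissible environment, the average over $n$ independent trajectories of*

$$\operatorname{Re}(\kappa\tilde\rho_k\cdots\tilde\rho_{k+m-1})\,Y$$

*has root mean squared error at most $n^{-s/2}N^m$ as an estimate of the mean of $Y$ when $\pi$ is followed from time $k$.*

*Proof.* Let $F(z)=\mathbb E_b[\rho_k(z)\cdots\rho_{k+m-1}(z)Y]$. This is a family, and $F(s)$ is the desired mean. By the Poisson formula,

$$F(s)=\int_{\rm right}n^{(z-s)/2}F(z)\,d\omega_s+\int_{\rm left}n^{(z-s)/2}F(z)\,d\omega_s.$$

The real part of the first integral is the mean of the estimator, so the second integral accounts for its bias.

Summing out the actions expresses $F(z)$ as an integral of $Y$ over hidden paths. In this integral, steps $i=k,\dots,k+m-1$ use the complex kernels $\sum_a\mu_i(z)(a)P(\cdot|x_i,a)$. By admissibility, each kernel has total absolute mass at most $\|\mu_i(z)\|_U$, which is at most $N$ on the left edge. The bias is therefore at most $(1-s)n^{-s/2}N^m$.

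On the right edge, $|\rho_i(z)|^2$ has conditional mean $\|\mu_i(z)\|_V^2\le N^2$ given the past. One sample thus has second moment at most $s^2n^{1-s}N^{2m}$, and the average has standard deviation at most $s\,n^{-s/2}N^m$. Add the two bounds. □

**Theorem 1.** *Suppose $|R_i|\le1$, $\|\boldsymbol\phi_i\|\le1$, $|\boldsymbol\theta^\top\boldsymbol\phi_i|\le L$ and $\gamma_i\lambda_i\le\ell<1/N$. For all $k<t$, the average of $\operatorname{Re}(\kappa\delta_{k,t})\boldsymbol\phi_k$ over $n$ trajectories estimates the expected on-policy forward-view update direction from time $k$, with root mean squared error at most*

$$n^{-s/2}\sum_{m\ge1}\ell^{m-1}N^m(m+2L).$$

*Proof.* The term $j=k+m$ of $\delta_{k,t}\boldsymbol\phi_k$ is a product of $m$ ratios times a vector of norm at most $\ell^{m-1}(m+2L)$. Apply Lemma 2 to each term. □

## 4. Derivation of the backward view

The derivation of Sutton et al. (2014) is an algebraic identity in the ratios. We repeat it briefly to confirm that it survives complex values. Let $\delta_t=R_{t+1}+\gamma_{t+1}\boldsymbol\theta^\top\boldsymbol\phi_{t+1}-\boldsymbol\theta^\top\boldsymbol\phi_t$. At horizon $t+1$, the last bracket of (4) equals $\bar\delta_k^t+\delta_t$. So for $k<t$,

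$$\delta_{k,t+1}-\delta_{k,t}=C_k^{t+1}\delta_t+(\tilde\rho_t-1)\gamma_t\lambda_tC_k^t\bar\delta_k^t,$$

while $\delta_{t,t+1}=\tilde\rho_t\delta_t$. Put $\boldsymbol e_t=\sum_{k\le t}C_k^{t+1}\boldsymbol\phi_k$ and $\boldsymbol u_t=\gamma_t\lambda_t\sum_{k<t}C_k^t\bar\delta_k^t\boldsymbol\phi_k$. Multiplying by $\boldsymbol\phi_k$, summing over $k$, and using $\bar\delta_k^{t+1}=\bar\delta_k^t+\bar\delta_t^{t+1}$ gives

$$\begin{aligned}
\boldsymbol e_t&=\tilde\rho_t(\boldsymbol\phi_t+\gamma_t\lambda_t\boldsymbol e_{t-1}),\\
\Delta\boldsymbol\theta_t&=\alpha\operatorname{Re}\big[\kappa\big(\delta_t\boldsymbol e_t+(\tilde\rho_t-1)\boldsymbol u_t\big)\big],\\
\boldsymbol u_{t+1}&=\gamma_{t+1}\lambda_{t+1}\big(\tilde\rho_t\boldsymbol u_t+\bar\delta_t^{t+1}\boldsymbol e_t\big),
\end{aligned}\tag{5}$$

with $\boldsymbol e_{-1}=\boldsymbol u_0=\boldsymbol0$. The algorithm stores one complex trace and one complex vector of provisional weights. It costs $O(d)$ per step.

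**Theorem 2.** *For fixed $\boldsymbol\theta$ and every $t$, the updates (5) satisfy $\sum_{k<t}\Delta\boldsymbol\theta_k=\alpha\sum_{k<t}\operatorname{Re}(\kappa\delta_{k,t})\boldsymbol\phi_k$.*

*Proof.* Both sides vanish at $t=0$, and the derivation shows that they have the same increments. □

## 5. Optimality for prediction

We now turn dual families into hard environments. Consider a triple $(x,U,V)$ and, for each $H$, a triple $(x^{\otimes H},U_H,V_H)$. Suppose that $f^{\otimes H}\in U_H$ whenever $f\in U$, and likewise for $V$. Define

$$M_H(\tau)=\sup_{f\in U_H\cap\tau V_H}|\langle x^{\otimes H},f\rangle|=\inf_q\big(\|x^{\otimes H}-q\|_{U_H}+\tau\|q\|_{V_H}\big).\tag{6}$$

The equality is the Hahn–Banach theorem. The right side is a seminorm evaluated at $x^{\otimes H}$, and the functionals that this seminorm dominates are exactly those in $U_H\cap\tau V_H$.

Part (a) of the next lemma is the standard comparison of real and complex interpolation. Part (b) is what makes the thresholds sharp.

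**Lemma 3.**

*(a) Let $0<s<r\le1$ and $L\ge1$. If $M_H(\tau)\le L\tau^r$ for all $\tau\in(0,1]$, then $N_s^H\le4eL/(1-e^{s-r})$.*

*(b) If $0\le c<D_0$, then $M_H(e^{-cH/2})\to1$ as $H\to\infty$.*

*Proof.* Write $X=x^{\otimes H}$ and drop the subscript $H$ from the norms. For a dual family $w$, let $\ell_z(q)=\langle q,w(z)^{\otimes H}\rangle$. The three-lines theorem gives

$$|\ell_z(q)|\le\|q\|_U^{1-\operatorname{Re}z}\,\|q\|_V^{\operatorname{Re}z}.\tag{7}$$

By Lemma 1, $\sup_w|\ell_z(X)|=N_{\operatorname{Re}z}^H$ inside the strip.

(a) By (6), there are $q_j$, with $q_0=0$, such that $\|X-q_j\|_U+e^{-j}\|q_j\|_V\le2Le^{-jr}$. Then

$$\|q_{j+1}-q_j\|_U\le4Le^{-jr},\qquad\|q_{j+1}-q_j\|_V\le4eLe^{j(1-r)}.$$

By (7), $|\ell_s(q_{j+1}-q_j)|\le4eLe^{-j(r-s)}$, and also $\ell_s(X-q_j)\to0$. Sum over $j$ and take the supremum over $w$.

(b) Suppose $M_H(e^{-cH/2})<1-\varepsilon$ for infinitely many $H$. For each of them, (6) gives $q$ with

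$$\|X-q\|_U\le1-\varepsilon,\qquad\|q\|_U\le2,\qquad\|q\|_V\le e^{cH/2}.$$

By (7), $|\ell_z(q)|\le2e^{cH\operatorname{Re}z/2}$. Fix $a>0$ and $r\in(0,1)$, and take $H$ so large that $s=a/H<r$.

On the left edge, $|\ell_z(X-q)|\le1-\varepsilon$. On the line $\operatorname{Re}z=r$ it is at most $3e^{rHD_r/2}$, because $c<D_r$. The three-lines theorem between these two lines gives

$$|\ell_s(X)|\le(1-\varepsilon)^{1-s/r}\,3^{s/r}e^{aD_r/2}+2e^{ac/2}.$$

The supremum of the left side over $w$ is $e^{aD_s/2}\ge e^{aD_0/2}$. Letting $H\to\infty$ and then $r\to0$, we obtain $\varepsilon e^{aD_0/2}\le2e^{ac/2}$. This is false for large $a$. □

For prediction, let $U_H$ be the closed convex hull of the products $K_0g_0\otimes\cdots\otimes K_{H-1}g_{H-1}$, with $K_t\in\mathcal K$ and $|g_t|\le1$.

Every finite convex combination $f$ of such products defines an admissible environment. Its initial hidden state selects one product at random and sets a register to 1. At step $t$, the action passes through $K_t$ and the register is multiplied by $g_t(B_t)$. The agent observes only the time. The only reward comes at time $H$ and is $\pm1$, with mean equal to the real part of the register. Given the actions, the mean reward is $\operatorname{Re}f(A_0,\dots,A_{H-1})$.

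We call this *the environment of $f$*. Such $f$ are dense in $U_H$, and the estimates below are continuous in $f$, so we may use any $f\in U_H$.

For a sequence of $H$ pairs from $\mathcal P$, take $V_H$ to be the unit ball of $L^2(b_0\otimes\cdots\otimes b_{H-1})$, and use $\pi_0\otimes\cdots\otimes\pi_{H-1}$ in place of $x^{\otimes H}$. Let $\bar M_H(\tau)$ be the largest value of (6) over all such sequences.

Let $\mathrm{Err}(n,H)$ be the minimax expected absolute error in estimating $\mathbb E_\pi G$ from $n$ episodes, where $G=R_1+\dots+R_H$. The infimum is over all estimators. The supremum is over admissible environments with $|G|\le1$ and policies with pairs in $\mathcal P$. Always answering zero shows that $\mathrm{Err}\le1$.

**Lemma 4.** $\mathrm{Err}(n,H)\ge(1-\tau\sqrt{2n})\,\bar M_H(\tau)$.

*Proof.* We may assume $2n\tau^2<1$. Take $f\in U_H\cap\tau V_H$, and rotate it so that its pairing with the target is $m\ge0$. The environments of $f$ and $-f$ have values $m$ and $-m$.

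The Hellinger affinity between their laws for one observed episode is $\mathbb E_b\sqrt{1-(\operatorname{Re}f)^2}\ge1-\tau^2$. For $n$ episodes, the total variation distance is therefore at most $\sqrt{1-(1-\tau^2)^{2n}}\le\tau\sqrt{2n}$. The two expected errors of any estimator then sum to at least $2m(1-\tau\sqrt{2n})$. □

**Theorem 3.** *For every $\mathcal K$ and $\mathcal P$, and all $n$, $H$ and $s\in(0,1)$,*

$$\mathrm{Err}(n,H)\le\big(e^{HD_s}/n\big)^{s/2}.\tag{8}$$

*This bound has the exact exponent. If $n=\lfloor e^{cH}\rfloor$ with $c>0$, then*

$$\lim_{H\to\infty}-\frac1H\log\mathrm{Err}(n,H)=E(c):=\sup_{0<s<1}\frac s2\,(c-D_s).$$

*In particular, the error is exponentially small when $c>D_0$. When $c<D_0$, it tends to 1.*

*Proof.* Lemma 2 with $Y=G$ and $N\downarrow N_s$ gives (8), and so the exponent is at least $E(c)$.

For the reverse inequality, taking tensor products of the functions in (6) shows that

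$$\bar M_{H+H'}(\tau\tau')\ge\bar M_H(\tau)\,\bar M_{H'}(\tau').\tag{9}$$

Also $\bar M_H$ is nondecreasing, $\bar M_H(1)=1$, and $\bar M_H(a\tau)\ge a\bar M_H(\tau)$ for $0<a\le1$. By Fekete's lemma,

$$\bar E(c)=\lim_H-\tfrac1H\log\bar M_H(e^{-cH/2})$$

exists and equals the infimum over $H$. It vanishes at 0, is nondecreasing, and is $\frac12$-Lipschitz. It is convex by (9) with $H'=H$. Lemma 4 with $\tau=(8n)^{-1/2}$ gives $\mathrm{Err}(n,H)\ge e^{-H\bar E(c)-o(H)}$. It remains to show that $\bar E(c)\le E(c)$.

Take a supporting line of $\bar E$ at $c$, with slope $r/2\in[0,\frac12]$. If $r=0$, then $\bar E(c)=0\le E(c)$. Otherwise, the supporting line and the infimum formula give

$$\bar M_H(\tau)\le\tau^re^{H(rc/2-\bar E(c))}\qquad\text{for all }H\text{ and all }\tau\le1.$$

Apply Lemma 3(a) to each pair and let $H\to\infty$. For every $s<r$ we get $sD_s/2\le rc/2-\bar E(c)$, and hence $\bar E(c)\le E(c)+(r-s)c/2$. Let $s\uparrow r$.

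Finally, let $c<c'<D_0$. Apply Lemma 3(b) to a pair that attains $D_0$, and then Lemma 4 with $\tau=e^{-c'H/2}$. □

The same quantity determines the rate for a fixed discounted problem.

**Theorem 4.** *Let $0<\gamma<1$ and $s_*=\sup\{s\in(0,1):\gamma N_s<1\}$. Over admissible environments with $|R_t|\le1$, the minimax error in estimating $\mathbb E_\pi\sum_{t\ge0}\gamma^tR_{t+1}$ from $n$ trajectories is $n^{-s_*/2+o(1)}$.*

*Proof.* For $s<s_*$, choose $N\in(N_s,1/\gamma)$ and apply Lemma 2 to each reward. The error is at most $n^{-s/2}N/(1-\gamma N)$.

If $s_*=1$, the lower bound follows from Lemma 4 with $H=1$, since $\bar M_1(\tau)\ge\tau$. Otherwise $\gamma N_{s_*}=1$. Let $c/2>0$ be a subgradient of $\log N_s$ at $s_*$, so that $E(c)=s_*c/2+\log\gamma$. Use the hard environments of Theorem 3 with $H=\lceil(\log n)/c\rceil$ and no later rewards. The error is at least $\gamma^{H-1}e^{-HE(c)-o(H)}=n^{-s_*/2-o(1)}$. □

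## 6. Comparison with importance sampling

In this section there is one pair $(b,\pi)$, with $\rho=\pi/b$. Every power of $\rho$ is taken to be zero where $\rho=0$.

**Theorem 5.** *$D_s$ is at most the Rényi divergence of $\pi$ from $b$ of order $2/(2-s)$. If $\rho^{iy}\in U$ for all real $y$, equality holds and $D_0=\mathrm{KL}(\pi\|b)$. In every other case, $D_0<\mathrm{KL}(\pi\|b)$.*

*Proof.* Let $p=2/(2-s)$ and $Q=\mathbb E_b\rho^p$, and set

$$\mu(z)=b\,\rho^{p(1-z/2)}Q^{z/2-1},\qquad w(z)=\rho^{pz/2}Q^{-z/2}.$$

Then $\mu(s)=Q^{-1/p}\pi$, with $\|\mu\|_U\le\sum_a|\mu(a)|=1$ on the left edge and $\|\mu\|_V=1$ on the right edge. So $N_s\le Q^{1/p}$, which says that $D_s\le(\log Q)/(p-1)$.

If all $\rho^{iy}$ lie in $U$, then $w$ is a dual family with $\langle\pi,w(s)\rangle=Q^{1/p}$, and equality follows.

Suppose instead that $\rho^{iy_0/2}\notin U$. By separation, there is $\nu$ with $\|\nu\|_U<\operatorname{Re}\langle\nu,\rho^{iy_0/2}\rangle$. Perturb $\mu$ to $\mu+\varepsilon h\nu$, where $\varepsilon,k>0$ and

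$$h(z)=-(z-s)^2e^{k(z-iy_0)^2}.$$

The value at $s$ is unchanged. On the left edge, the $U$-size is at most $1+\varepsilon|h|\|\nu\|_U$. On the right edge $\mu=b\bar w$, so the $V$-size is at most $1+\varepsilon\operatorname{Re}(h\langle\nu,w\rangle)+L\varepsilon^2$, with $L$ independent of $s$ and $\varepsilon$.

Since $h(s)=0$, the integrals of $h\langle\nu,w\rangle$ over the two edges cancel. Lemma 1 therefore gives

$$Q^{-1/p}N_s\le1+\varepsilon\int_{\rm left}\big(|h|\|\nu\|_U-\operatorname{Re}(h\langle\nu,w\rangle)\big)\,d\omega_s+sL\varepsilon^2.$$

We have $h(iy)=(y+is)^2e^{-k(y-y_0)^2}$ and $\cosh\pi y-\cos\pi s\ge2(y^2+s^2)$. By dominated convergence, as $s\to0$ the integral divided by $s$ tends to

$$I=\int e^{-k(y-y_0)^2}\,\frac{\pi y^2}{2(\cosh\pi y-1)}\,\big(\|\nu\|_U-\operatorname{Re}\langle\nu,\rho^{iy/2}\rangle\big)\,dy.$$

The product of the last two factors is bounded, continuous, and negative at $y_0$. So $I<0$ for large $k$. Then $D_0\le\mathrm{KL}(\pi\|b)+2(\varepsilon I+L\varepsilon^2)$, and we take $\varepsilon$ small. □

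Three examples show how these results are used.

*Noise with full support.* Let $\mathcal K$ be one finite channel with positive entries. If $|g|\le1$ and $|(Kg)(a)|=1$ for some $a$, then $g$ is constant. But when $\pi\ne b$, some $\rho^{iy}$ is not constant. Hence any such noise, however slight, makes importance sampling exponentially suboptimal.

*Sticky actions.* Suppose the previously executed action is repeated with probability $\varsigma$, and the target always takes one action $a^*$ out of at least two. The criterion asks whether the indicator of $a^*$ is in $U$. For $\varsigma\le\frac12$ it is: use the channel that repeats $a^*$, with $g(a^*)=1$ and $g=-\varsigma/(1-\varsigma)$ elsewhere. For $\varsigma>\frac12$ it is not, because every $f\in U$ has $|f(a)-f(a')|\le2(1-\varsigma)<1$. So importance sampling has the optimal threshold exactly when $\varsigma\le\frac12$. Polyanskiy et al. (2017) found a similar transition for erasures in population recovery.

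*Small influence.* Suppose the rows of every channel are within total variation distance $\Delta\in(0,1)$ of one another. Put $\chi^2=\mathbb E_b\rho^2-1$ and $a=\frac12\log(1/\Delta)$, and take

$$\mu(z)=\pi+(1-e^{-a(z-s)})^2(b-\pi).$$

Its size is at most $1+2\Delta|1-e^{-a(z-s)}|^2$ on the left edge and at most $1+\frac92\chi^2e^{-2a(1-s)}$ on the right edge. As $s\to0$, the left density in (2) divided by $s$ has limit at most $1/(\pi y^2)$. Lemma 1 and dominated convergence give $D_0\le4\Delta\log(1/\Delta)+9\Delta\chi^2$. This tends to zero with $\Delta$, while $\mathrm{KL}(\pi\|b)$ stays fixed.

The gain cannot be had by truncating, clipping or normalizing real ratios.

**Theorem 6.** *Suppose some $K\in\mathcal K$ has linearly independent rows, and $n\le e^{cH}$ with $c<\mathrm{KL}(\pi\|b)$. Consider any estimator $\sum_iW_iG_i$, where $G_i$ is the return of episode $i$ and the weights $W_i\ge0$ are computed from all the data except the rewards. Its worst-case error is at least $1-o(1)$.*

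*Proof.* Choose bounded real functions $g_a$ such that $Kg_a$ is the indicator of $a$. Choose $\varepsilon>0$ so that every distribution within $2\varepsilon$ of $\pi$, in the maximum norm, has divergence greater than $c$ from $b$.

Consider two environments that use $K$ and show the agent only the time. In the first, $G=1$. In the second, $G$ is the indicator that $|H^{-1}\sum_tg_a(B_t)-\pi(a)|\le\varepsilon$ for all $a$. Its value under $\pi$ tends to 1.

The weights have the same law in both environments. If the error in the first is at most 1, then $\mathbb E\sum_iW_i\le2$. By Sanov's theorem and a union bound, with probability tending to 1 no episode has action frequencies within $2\varepsilon$ of $\pi$. Given such actions, Hoeffding's inequality makes the conditional mean of each $G_i$ in the second environment uniformly $o(1)$. The estimate there tends to zero in probability. □

For Gaussian policies, (3) can be solved in closed form. Let $\mathcal A=\mathbb R$, $b=\mathcal N(0,1)$ and $\pi=\mathcal N(m,1)$, and write $k=m^2/2=\mathrm{KL}(\pi\|b)$. Let the channel add $\mathcal N(0,\sigma^2)$ noise to the action, with $\sigma>0$. The hidden dynamics that follow are arbitrary.

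**Theorem 7.** *In this setting Theorems 3 and 4 hold, with*

$$D_s=\frac{2k}{s}\,\frac{\sinh(\beta s/2)}{\sinh(\beta-\beta s/2)},\qquad D_0=\frac{k\beta}{\sinh\beta},\qquad\text{where }\cosh\beta=1+\sigma^2.$$

*Proof.* Identify complex policies with their ratios in $L^2(b)$. The proofs of Theorems 3 and 4 use finite dimension only for the duality in Lemma 1, so it suffices to exhibit matching families. Put

$$\xi(z)=\frac{\sinh(\beta-\beta z/2)}{\sinh(\beta-\beta s/2)},\qquad\eta(z)=\frac{\sinh(\beta z/2)}{\sinh(\beta-\beta s/2)},$$

$$\rho(z)(a)=e^{\xi ma-k\xi^2-k\xi\eta+k\eta(s)},\qquad w(z)(a)=e^{\eta ma-k\eta^2-k\xi\eta}.$$

Both are periodic in $\operatorname{Im}z$, and hence are bounded families in $L^2(b)$. Since $\xi(s)=1$, the function $\rho(s)$ is the true ratio.

On the right edge, $\eta=\bar\xi$. The function $e^{\xi ma-k\xi^2}$ has $L^2(b)$ norm $e^{k|\xi|^2}$. So $\rho(z)$ has norm $e^{k\eta(s)}$, and $w(z)$ has norm 1.

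On the left edge, $\eta=-i\operatorname{Im}\xi/\cosh\beta$, and therefore

$$\operatorname{Re}(\xi\eta)=(\operatorname{Im}\xi)^2/\cosh\beta=-\eta^2\cosh\beta.$$

The channel maps the measure $e^{\xi ma-k\xi^2}b(da)$ to a Gaussian density with complex mean $\xi m$ and variance $\cosh\beta$. Its total absolute mass is $e^{k(\operatorname{Im}\xi)^2/\cosh\beta}$. So the $U$-size of our family is again $e^{k\eta(s)}$. Moreover, $w(z)=Kg$ with $g(y)=e^{\eta my-k\eta^2\cosh\beta-k\xi\eta}$, which has modulus 1.

Thus $w$ is a dual family, and a Gaussian integral gives $\langle\pi,w(s)\rangle=e^{k\eta(s)}$. The two families match, and $\log N_s=k\eta(s)$. □

The exponent $D_0$ is about $0.76k$ when $\sigma^2=1$, and about $0.28k$ when $\sigma^2=10$. It always lies strictly between the divergence $k$ of the chosen actions and the divergence $k/(1+\sigma^2)$ of the unseen executed actions.

## 7. Derivation of the threshold for control

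Now the learner is given a finite class $\Pi$ of policies, each mapping observations to action distributions. It runs $n$ episodes in an admissible environment with $|G|\le1$, choosing its actions by any adaptive rule, and then outputs a policy. Its regret is the best value in $\Pi$ minus the value of its output. The action set is again finite.

We need a complex version of every action, together with a behavior distribution that serves all of them. So we use matrices $\mu$ with rows $\mu_i$, $i\in\mathcal A$, and the entrywise pairing. The target $x$ is the identity matrix. With $p$ ranging over probability vectors and $0/0=0$, define

$$\mathbf U=\{W:\ \exists p\ \forall i,\ W_i\in p_iU\},\qquad \mathbf V=\Big\{W:\ \exists p\ \forall a,\ \sum_i|W_i(a)|^2/p_i\le1\Big\}.$$

Both sets are compact, convex and balanced. They form a triple with $x$, as the matrix $W_i\equiv p_i$ shows. The associated sizes are $\|\mu\|_{\mathbf U}=\max_i\|\mu_i\|_U$ and

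$$\|\mu\|_{\mathbf V}=\max_p\sum_a\Big(\sum_ip_i|\mu_i(a)|^2\Big)^{1/2}=\inf_b\max_i\Big(\sum_a\frac{|\mu_i(a)|^2}{b(a)}\Big)^{1/2}.\tag{10}$$

The last step uses $(\sum_a\sqrt{c_a})^2=\inf_b\sum_ac_a/b(a)$ and the minimax theorem. Let $\mathbf N_s$, $\mathbf D_s$ and $\mathbf D_0$ be the quantities of Lemma 1 for this triple. They depend only on $\mathcal K$.

**Theorem 8.** *Let $n=\lfloor e^{cH}\rfloor$.*

1. *If $c>\mathbf D_0$ and $\log|\Pi|\le e^{o(H)}$, there is a learner with exponentially small expected regret in every admissible environment. Its exploration ignores all observations and rewards.*
2. *If $c<\mathbf D_0$ and $\Pi$ is the class of all action sequences, every learner has worst-case expected regret at least $1-o(1)$.*

*Proof.* For the first claim, choose $s$ and $N>\mathbf N_s$ with $N<e^{sc/2}$. Choose a matrix family $\mu$ with $\mu(s)=x$ whose sizes on the edges are below $N$. By (10), each point $z$ of the right edge has a distribution $b_z$ under which every row has $V$-size at most $N$. By continuity, $b_z$ can be taken piecewise constant in $z$.

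In each episode, draw $Z$ and act according to $b_Z$. To evaluate $\pi\in\Pi$, use the families $\sum_i\pi(i|S_t)\mu_i(z)$. By convexity, these also have sizes at most $N$. The proof of Lemma 2 with $k=0$ applies, because its function $F$ does not then depend on the behavior distribution.

Split the episodes into $\lceil8(H+\log|\Pi|)\rceil$ equal groups. Each group gives an estimate with root mean squared error at most $\varepsilon=N^He^{-scH/2+o(H)}$. By the inequalities of Chebyshev and Hoeffding, the medians are within $2\varepsilon$ of the values of all $\pi\in\Pi$, except with probability $e^{-H}$. The policy with the best median has expected regret at most $4\varepsilon+2e^{-H}$.

For the second claim, define $\mathbf U_H$ and $\mathbf V_H$ as above, with $\mathcal A^H$ and $U_H$ in place of $\mathcal A$ and $U$. They contain the required tensor powers. Take $c<c'<\mathbf D_0$ and $\tau=e^{-c'H/2}$. Lemma 3(b) gives $W\in\mathbf U_H\cap\tau\mathbf V_H$ with real trace tending to 1. Let $p$ and $p'$ be the probability vectors that certify the two memberships.

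Fix $\varepsilon\in(0,1)$. Put $m=(1-\varepsilon)p+\varepsilon p'$, and $f_i=(1-\varepsilon)^2W_i/m_i$ wherever $m_i>0$. Then $f_i\in(1-\varepsilon)U_H$, and

$$\sum_im_i\operatorname{Re}f_i(i)\to(1-\varepsilon)^2,\qquad\sum_im_i|f_i(a)|^2\le\tau^2/\varepsilon\quad\text{for every }a\in\mathcal A^H.\tag{11}$$

Draw $i$ from $m$ and use the environment of $f_i$. By the first part of (11), the best value in $\Pi$ averages at least $(1-\varepsilon)^2-o(1)$.

Let $P_i$ be the law of the learner's run in that environment, and $P_0$ its law when the reward is a fair coin. An episode with actions $a$ contributes

$$-\tfrac12\log\big(1-(\operatorname{Re}f_i(a))^2\big)\le|f_i(a)|^2/(2\varepsilon)$$

to $\mathrm{KL}(P_0\|P_i)$. The chain rule and (11) give $\sum_im_i\mathrm{KL}(P_0\|P_i)\le n\tau^2/(2\varepsilon^2)\to0$.

Since only the time is observed, the output policy amounts to a distribution on $\mathcal A^H$. Under $P_0$ it is independent of $i$, so by (11) its average value is at most $\tau/\sqrt\varepsilon$. By Pinsker's inequality, its average value under $P_i$ is also $o(1)$. Let $\varepsilon\to0$. □

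Taking $b$ uniform in (10) shows that $\mathbf D_0$ is at most the largest $D_0$ of a deterministic target under uniform behavior. By Theorem 5, $\mathbf D_0<\log|\mathcal A|$ whenever $U$ contains the indicator of no action. In particular, any fixed actuator noise with full support lowers the classical $|\mathcal A|^H$ cost of policy search by an exponential factor.

## 8. Conclusion and future work

The cost of off-policy learning without bootstrapping is set by an interpolation between two sizes of a policy: its effect on the hidden state and the second moment of its ratio. This one-step quantity gives the error exponent and threshold for episodic prediction, the rate for discounted prediction, and, in matrix form, the threshold for control. Importance sampling is the solution for the noiseless channel.

The cost generally remains exponential in the horizon, and several questions remain open. The method needs a known set $\mathcal K$ and a planned sample size. The policies may depend on past actions only through the hidden state. For finite noisy channels we have a convex characterization and bounds, but no general closed form. Finally, Theorems 1 and 2 concern fixed weights, and we have not analyzed the algorithm when $\boldsymbol\theta$ changes at every step.
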